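\documentclass[10pt,final,conference,leqno]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}

\DeclareMathOperator{\XOR}{XOR}

\title{Three outcomes suffice: \\
  A short proof that the identity axiom contradicts local positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Rauh, Bertschinger, Olbrich and Jost showed that, for three or more
  observed variables, no non-negative decomposition on the partial
  information lattice satisfies the identity axiom.  Here, as in their
  proof, the names given to the states of the target are assumed not to
  matter.  We prove this theorem in a few lines, without evaluating any
  partial information term.  In place of the usual $\XOR$ construction
  we take a variable with three values and its three indicators, for
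  which the axioms would give $2\le\log_{2}3$.  The example is as small
  as possible: no single distribution with fewer observed variables or
  fewer target values contradicts the axioms.  With three observed
  variables, our three uses of the identity axiom are also unavoidable.
\end{abstract}

\section{Introduction}

Suppose that a ball is hidden at random in one of three boxes, and that
each of three observers looks into a different box.  Any two observers
can locate the ball by comparing what they saw.  A single observer
finds an empty box with probability $2/3$ and is then left with two
equally likely possibilities, so on average she lacks $2/3$ of a bit.
Now imagine that the information about the ball consists of pieces of
non-negative size, and that two observers who can locate the ball hold
every piece between them.  Then no piece is lacked twice, and the
missing pieces add up to two bits.  But the position of the ball
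carries only $\log_{2}3<2$ bits.

This puzzle is a proof of a well-known theorem.  The pieces are the
terms of the \emph{partial information (PI) lattice} of Williams and
Beer~\cite{WB}.  Their non-negativity is called \emph{local
  positivity}~\cite{BROJ}, and the assumption about two observers is the
\emph{identity axiom} of Harder, Salge and Polani~\cite{HSP}.  Rauh,
Bertschinger, Olbrich and Jost~\cite[Theorem~2]{RBOJ} proved that these
requirements are incompatible for three observed variables, provided
that relabeling the target has no effect.

All earlier proofs known to us use two independent bits and their
$\XOR$, an example with four outcomes that goes back to~\cite{BROJ}.
The proof in~\cite{RBOJ} climbs the lattice.  It applies the identity
axiom six times, uses the monotonicity axiom, and computes or bounds
eight partial information terms.  The accounts in~\cite{CP,Rauh,LCR}
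take the same route.  Three other works are closer to our argument.
Kolchinsky~\cite{Kol} counts three bits against two in order to refute
the inclusion-exclusion principle for union information.  Matthias
\emph{et al.}~\cite{MMWG} remove the monotonicity inequality, assume the
identity axiom only for independent variables, treat any fixed number
$n\ge3$ of observed variables, and make the assumption on relabelings
explicit.  Van Santen \emph{et al.}~\cite{VRM} explain the $\XOR$
example by a general inequality between bivariate decompositions and
relate it to negative entries of the information diagram.

In the present paper we turn the puzzle into a proof
(Section~\ref{sec:PI}).  It consists of one equation and one
count.  It needs neither the monotonicity axiom nor the diagram of the
lattice, and it involves no shared information of more than two
variables.  The idea of counting is not new, and against the counting
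arguments above our gain lies in the example, not in the number of
lines.  The example has three outcomes instead of four, and there is no
independence to arrange or to check.  Section~\ref{sec:minimal}, which
the proof does not depend on, shows that no counterexample has fewer
observed variables or fewer target values, and that any three positive
probabilities would serve.

\section{Entropy and relabelings}
\label{sec:entropy}

All random variables take finitely many values, and logarithms are to
base two.  We write $H$ for the entropy and
\begin{align*}
  MI(X:Y) &= H(X)+H(Y)-H(X,Y) \\
          &= H(X)-H(X|Y)
\end{align*}
for the mutual information; see~\cite{CT}.  If $Y$ is a function
of~$X$, then $MI(X:Y)=H(Y)$.  We call $X$ a \emph{relabeling} of $X'$ if
each of the two is almost surely a function of the other.  In this case
$H(X)=H(X')$.

\section{Local positivity and the identity axiom}
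\label{sec:PI}

Let $X$ be the target and let $Y_{1},\dots,Y_{n}$ be the observed
variables.  The letters $A,B$ denote non-empty subsets of
$\{Y_{1},\dots,Y_{n}\}$, which we also read as random vectors.  A
measure of shared information $I_{\cap}(X:A_{1};\dots;A_{k})$ satisfies
the \emph{Williams-Beer axioms} if the following holds:
\begin{itemize}
\item The order of the $A_{i}$ is irrelevant.
  \hfill\emph{(symmetry)}
\item $I_{\cap}(X:A)=MI(X:A)$.
  \hfill\emph{(self-redundancy)}
\item Appending a set to the list never increases $I_{\cap}$, and leaves
  it unchanged if the new set contains an old one.
  \hfill\emph{(monotonicity)}
\end{itemize}
The nodes of the PI lattice $L$ are the non-empty families
$\alpha=\{A_{1},\dots,A_{k}\}$ in which no member contains another.  A
node $\alpha$ lies \emph{below}~$\beta$, written $\alpha\preceq\beta$, if
every member of $\beta$ contains a member of~$\alpha$.  We write $Y_{i}$
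also for the set $\{Y_{i}\}$ and for the node $\{\{Y_{i}\}\}$.  Two facts
can be read off from the definition.  Every node lies below
$\{\{Y_{1},\dots,Y_{n}\}\}$, and a node lies below
$\{\{Y_{i}\},\{Y_{j}\}\}$ exactly when it lies below both $Y_{i}$
and~$Y_{j}$.

The partial information terms $I_{\partial}$ are defined recursively by
\begin{equation}
  \label{eq:sum}
  I_{\cap}(X:\beta)=\sum_{\alpha\preceq\beta}I_{\partial}(X:\alpha),
\end{equation}
and \emph{local positivity} means that $I_{\partial}\ge0$.  The
\emph{identity axiom} is the equation $I_{\cap}((A,B):A;B)=MI(A:B)$.

As in~\cite{RBOJ}, it is understood that $I_{\cap}$ does not change when
the target is relabeled.  The proof in~\cite{RBOJ} uses this
convention, and we will see in Section~\ref{sec:construction} that the
theorem is false without it.  The identity axiom therefore says that
\begin{equation}
  \label{eq:id}
  I_{\cap}(X:A;B)=MI(A:B)
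\end{equation}
whenever $X$ is a relabeling of $(A,B)$.

\begin{thm}[{\cite[Theorem~2]{RBOJ}}]
  \label{thm:main}
  Let $n\ge3$.  A function $I_{\cap}$ that is invariant under
  relabelings of the target cannot satisfy the Williams-Beer axioms,
  local positivity and the identity axiom together.
\end{thm}
\begin{IEEEproof}
  Assume that it does.  Let $X$ be uniform on $\{1,2,3\}$.  For $i\le3$
  let $Y_{i}$ be the indicator of the event $X=i$, and let any further
  variables be constant.  For $S\subseteq L$ put
  $\mu(S)=\sum_{\alpha\in S}I_{\partial}(X:\alpha)$, and let $N_{i}$ be
  the set of nodes that do not lie below~$Y_{i}$.  By~\eqref{eq:sum} and
  self-redundancy, $\mu(L)=H(X)=\log3$ and
  $\mu(N_{i})=H(X|Y_{i})=2/3$.

  For $i<j\le3$ the target is a relabeling of $(Y_{i},Y_{j})$.  Remove
  from $L$ the nodes below $Y_{i}$ and those below~$Y_{j}$, and correct
  for the nodes removed twice.  By~\eqref{eq:sum} and~\eqref{eq:id},
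  \begin{align*}
    \mu(N_{i}\cap N_{j})
    &= H(X)-H(Y_{i})-H(Y_{j})+MI(Y_{i}:Y_{j}) \\
    &= H(X)-H(Y_{i},Y_{j})=0.
  \end{align*}
  By local positivity $\mu$ is a measure, and $N_{1},N_{2},N_{3}$ are
  disjoint up to null sets.  Hence
  \begin{equation*}
    2=\mu(N_{1})+\mu(N_{2})+\mu(N_{3})\le\mu(L)=\log3,
  \end{equation*}
  which is false.
\end{IEEEproof}

The equation $\mu(N_{i}\cap N_{j})=0$ is the familiar fact that, under
the identity axiom, two variables have no complementary information
about their joint value~\cite{BROJA}.

The theorem is known to remain true if the identity axiom is imposed
only on independent variables~\cite{Rauh,MMWG}, a weakening proposed by
Ince~\cite{Ince}.  Two independent non-constant variables require four
outcomes, so for this variant one returns to the $\XOR$ example and
counts the complements $D_{i}=L\setminus N_{i}$.  Let $Y_{1},Y_{2}$ be
independent uniform bits, $Y_{3}=Y_{1}\XOR Y_{2}$ and
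$X=(Y_{1},Y_{2},Y_{3})$.  Any two of these three bits are independent
and determine~$X$.  Thus $\mu(D_{i}\cap D_{j})=I_{\cap}(X:Y_{i};Y_{j})=0$,
and we obtain the contradiction
\begin{equation*}
  3=\mu(D_{1})+\mu(D_{2})+\mu(D_{3})\le\mu(L)=2.
\end{equation*}
This is the count of~\cite{Kol}, carried out directly on the lattice,
and we claim no priority for it over~\cite{Kol,MMWG}.

\section{The size of a counterexample}
\label{sec:minimal}

In this section we ask whether the example could be reduced further.
Fix one joint distribution of $X,Y_{1},\dots,Y_{n}$.  By a
\emph{decomposition} we mean a choice of the values $I_{\cap}(X:\cdot)$,
for this target, that satisfies the Williams-Beer axioms and local
positivity.  Call a pair $A,B$ \emph{complete} if $X$ is a relabeling of
$(A,B)$.  The distribution is a \emph{counterexample} if no
decomposition satisfies~\eqref{eq:id} for all complete pairs.

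\subsection{A decomposition from the chain rule}
\label{sec:construction}

We apply the minimum mutual information~\cite{BROJ,Barrett} to each term
of the chain rule.  A locally positive decomposition that obeys a chain
rule and depends on the order of the components of the target appears
already in~\cite{MMWG}.  We write $U_{<t}=(U_{1},\dots,U_{t-1})$.

\begin{lemma}
  \label{lem:chain}
  Let $X$ be a relabeling of $(U_{1},\dots,U_{m})$.  There is a
  decomposition that satisfies~\eqref{eq:id} for every complete pair
  $A,B$ with the following property:
  \begin{itemize}
  \item[$(*)$] Each $U_{t}$ is a function of $(A,U_{<t})$ or of
    $(B,U_{<t})$.
  \end{itemize}
\end{lemma}
\begin{IEEEproof}
  The functions $f_{t}(A)=MI(U_{t}:A|U_{<t})$ are non-negative and
  non-decreasing in~$A$.  By the chain rule their sum is $MI(X:A)$.
  Therefore
  \begin{equation*}
    I_{\cap}(X:A_{1};\dots;A_{k})=\sum_{t=1}^{m}\min_{i}f_{t}(A_{i})
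  \end{equation*}
  satisfies the Williams-Beer axioms.

  For $0<s\le f_{t}(\{Y_{1},\dots,Y_{n}\})$ let $\alpha_{t,s}$ be the
  node formed by the minimal sets $A$ with $f_{t}(A)\ge s$.  Then
  $\alpha_{t,s}\preceq\{A_{1},\dots,A_{k}\}$ if and only if
  $s\le\min_{i}f_{t}(A_{i})$.  So~\eqref{eq:sum} is solved by
  \begin{equation*}
    I_{\partial}(X:\alpha)
    =\sum_{t=1}^{m}\lambda(\{s:\alpha_{t,s}=\alpha\})\ge0,
  \end{equation*}
  where $\lambda$ is the Lebesgue measure.

  Let $A,B$ be a complete pair with property~$(*)$.  Then
  $\max\{f_{t}(A),f_{t}(B)\}=H(U_{t}|U_{<t})$ for each~$t$, and these
  maxima add up to $H(X)=H(A,B)$.  Since $A$ and $B$ are functions
  of~$X$, the minima add up to $H(A)+H(B)-H(A,B)=MI(A:B)$.
\end{IEEEproof}

The lemma also shows why the convention on relabelings belongs to
Theorem~\ref{thm:main}; compare~\cite{MMWG}.  If the target is given as
an ordered pair, let $U_{1},U_{2}$ be its components, and otherwise let
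$m=1$ and $U_{1}=X$.  For every~$n$, the resulting function satisfies
the Williams-Beer axioms, local positivity and the literal equation
$I_{\cap}((A,B):A;B)=MI(A:B)$.

\subsection{The smallest counterexamples}

Only values of positive probability are counted below.

\begin{thm}
  \label{thm:minimal}
  \begin{enumerate}
  \item In every counterexample, $n\ge3$ and $X$ takes at least three
    values.
  \item If $n=3$ and $i\neq j$, then some decomposition
    satisfies~\eqref{eq:id} for all complete pairs except possibly
    $Y_{i},Y_{j}$.
  \item If $n=3$ and $X$ takes exactly three values, then the
    distribution is a counterexample if and only if $Y_{1},Y_{2},Y_{3}$
    are relabelings of the indicators of these three values.
  \end{enumerate}
\end{thm}
\begin{IEEEproof}
  If $X$ takes at most two values, then one member of each complete pair
  determines~$X$.  Lemma~\ref{lem:chain} with $m=1$ shows that the
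  distribution is not a counterexample.

  Now let $n\le3$.  If there is no complete pair, the decomposition with
  $m=1$ has no equation~\eqref{eq:id} to satisfy.  Otherwise put
  $U_{t}=Y_{t}$ if $Y_{t}$ is a function of~$X$, and let $U_{t}$ be
  constant if it is not.  All variables of a complete pair occur among
  the~$U_{t}$, so $X$ is a relabeling of $(U_{1},\dots,U_{n})$.  A
  complete pair $A,B$ has property~$(*)$ in each of these cases:
  \begin{itemize}
  \item[(a)] One of $A,B$ determines~$X$.  This includes the case that
    one of them contains the other.
  \item[(b)] $A\cup B=\{Y_{1},\dots,Y_{n}\}$.
  \item[(c)] One of $A,B$ is $\{Y_{1}\}$.  Then $U_{1}=Y_{1}$, and the
    other set together with $U_{1}$ determines~$X$.
  \end{itemize}
  For $n\le2$ this covers all complete pairs, and for $n=3$ it can only
  miss the pair $Y_{2},Y_{3}$.  Since the variables may be renumbered,
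  1) and~2) follow.

  In a counterexample with $n=3$, each pair $Y_{i},Y_{j}$ with $i\neq j$
  must therefore be complete and must not fall under~(a).  So each
  $Y_{i}$ is a function of $X$ that does not determine~$X$.  It is not
  constant, because $Y_{j}$ would then determine~$X$.  If $X$ has three
  values, $Y_{i}$ thus separates one value from the other two.  By
  completeness, different $Y_{i}$ single out different values.

  Conversely, let the $Y_{i}$ be relabelings of the indicators, and let
  $p_{1},p_{2},p_{3}>0$ be the probabilities of the three values.  If a
  decomposition satisfied~\eqref{eq:id} for all complete pairs, the
  proof of Theorem~\ref{thm:main} would give
  $\sum_{i}H(X|Y_{i})\le H(X)$.  Write $j,k$ for the two indices other
  than~$i$.  Since $(p_{i}+p_{j})(p_{i}+p_{k})=p_{i}+p_{j}p_{k}>p_{i}$,
  we have instead
  \begin{align*}
    \sum_{i}H(X|Y_{i})
    &=\sum_{i}p_{i}\log\frac{(p_{i}+p_{j})(p_{i}+p_{k})}{p_{i}^{2}} \\
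    &>\sum_{i}p_{i}\log\frac{1}{p_{i}}=H(X).
  \end{align*}
  This proves~3).
\end{IEEEproof}

The last inequality is equivalent to the known fact that the entropy of
a distribution with three values exceeds its extropy
$-\sum_{i}(1-p_{i})\log(1-p_{i})$; see~\cite{LSA}.

\section{Conclusions}

Suppose that the target is a relabeling of any two out of three observed
variables.  Under the hypotheses of Theorem~\ref{thm:main}, the
information that these variables lack must then be disjoint, so that
\begin{equation*}
  H(X)-\sum_{i=1}^{3}H(X|Y_{i})\ge0.
\end{equation*}
In this situation the left-hand side equals the coinformation of
$Y_{1},Y_{2},Y_{3}$, which agrees with the role of the information
diagram in~\cite{VRM}.  The $\XOR$ example is the traditional way to
make the coinformation negative, but a ball in one of three boxes
already does so.

By Theorem~\ref{thm:minimal}, an argument that rests on a single
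distribution cannot use fewer observed variables or fewer target values.
At this minimal size the three boxes are the only counterexample, up to
relabeling and the choice of probabilities.  Moreover, every such
argument with three observed variables has to apply the identity axiom
to each of the three pairs $Y_{i},Y_{j}$, and our proof applies it to
no other.

\end{document}
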